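# Shortest Partial Temporal Exploration: With Polynomial Lifetime, Journeys of Linear Length Can Miss Almost All Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

In a temporal graph, the $n$ vertices are fixed and the edges depend on the time step. We assume that the graph is connected at every step, and that an agent who knows its whole evolution crosses at most one edge per step. Balev, Sanlaville and Toullalan conjectured that the agent can always visit all the vertices with $O(n)$ edge traversals in $O(n^2)$ time steps. We show that this fails even if the agent is given any polynomial number of time steps and only has to visit a fixed fraction of the vertices.

For every fixed $c\ge2$ and all large $n$, we construct temporal graphs of lifetime $n^c$, with an underlying graph of maximum degree 3, in which visiting any fixed fraction of the vertices takes $\Omega(n\log\log n)$ traversals. We construct others in which a complete exploration takes $\Omega(n\log n\log\log n)$ traversals. For every fixed $C$, a journey that spends at most $C$ traversals per visited vertex may be limited to $n\exp(-\Omega(\sqrt{\log n/\log\log n}))$ vertices.

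On the positive side, for every $0<\varepsilon\le1$, a lifetime of $17n^2$ always allows a journey that visits $N=\Omega(n^{1-\varepsilon})$ vertices with $O(N/\varepsilon^2)$ traversals.

## 1 Introduction

The links of a transportation or communication network are often available only at certain times. Such a network is described by a *temporal graph*, a sequence $(G_1,\dots,G_L)$ of graphs on the same $n$ vertices. The graphs $G_t$ are the *snapshots* and $L$ is the *lifetime*. An agent travelling in a temporal graph spends two resources, time steps and edge traversals. They differ because the agent may wait.

Michail and Spirakis [10] introduced the problem of visiting all the vertices. As they do, we assume throughout that every snapshot is connected. Most of the literature counts time steps. In general, $\Theta(n^2)$ steps are necessary and sufficient [5, 10]. For snapshots of bounded degree, Bastide et al. [2] obtained $O(n^{3/2}\sqrt{\log n})$ steps, and Meintrup [9] obtained $O(n\log^3n)$. There is a lower bound of $\Omega(n\log n)$ steps for bounded degree [5], which Carnevale [3] extended to $\Omega(\Delta n\log(2n/\Delta))$ for degree $\Delta$. These lower bounds include waiting, so they do not bound the number of traversals.

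Balev, Sanlaville and Toullalan [1] introduced the *Shortest Temporal Exploration Problem* (STEXP), which counts traversals. They proved that $O(n^{1.5})$ traversals suffice when $L\ge12n^{3.5}+4n$, and they gave linear bounds for cycles and for snapshots of bounded diameter. They conjectured that $O(n)$ traversals and $O(n^2)$ time steps always suffice. Some limit on the lifetime is needed for the question to make sense. If $L$ is large enough, one snapshot occurs $2n$ times, and the agent can perform a depth-first search in it.

The conjecture asks for a constant number of traversals per vertex. One might expect any difficulty to come from the last few vertices, as in the coupon collector problem. We therefore ask a more basic question: how many vertices can be visited at a constant cost per vertex? Table 1 summarizes our answers.

| Goal | Lower bound | Upper bound |
|---|---|---|
| Traversals to visit all vertices | $\Omega(n\log n\log\log n)$ (Theorem 11) | $O(n^{1.5})$ if $L\ge12n^{3.5}+4n$ [1] |
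| The same, with bounded degree | $\Omega(n\log n\log\log n)$ (Theorem 11) | $O(n\log^3n)$ [9] |
| Traversals to visit $\alpha n$ vertices, for a small fixed $\alpha>0$ | $\Omega(n\log\log n)$ (Corollary 10) | $O(n\log^2n)$ (Theorem 14) |
| Largest $N$ such that $N$ vertices can be visited with $CN$ traversals, for a large fixed $C$ | $n^{1-O(1/\sqrt C)}$ (Theorem 14) | $n\,e^{-\Omega(\sqrt{\log n/\log\log n})}$ (Corollary 10) |

**Table 1.** Worst-case bounds for a lifetime $17n^2\le L\le n^c$, with $c$ fixed.

**Our contributions**

Section 2 gives the definitions. Section 3 contains the main result: for every fixed polynomial lifetime, there are temporal graphs in which every journey with $O(n)$ traversals visits only $o(n)$ vertices. Their snapshots are trees and their underlying graph has maximum degree 3. This disproves the conjecture of [1], and shows that giving up most of the vertices does not repair it.

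The same section shows that this obstruction multiplies with the coupon collector effect. A complete exploration can need $\Omega(n\log n\log\log n)$ traversals, so the conjecture also fails with $O(n\log n)$ in place of $O(n)$.

Rearranging the targets from one phase to the next is the idea behind the time lower bounds of [3, 5]. We show how to nest such rearrangements so that a gadget with only $n^{o(1)}$ vertices stays hard for $n^c$ time steps. We then stack many levels of these gadgets.

Section 4 proves a weaker form of the conjecture. In quadratic time and with no assumption on the degrees, $\Omega(n^{1-\varepsilon})$ vertices can be visited at a cost of $O(1/\varepsilon^2)$ each. The proof uses the ruler-sequence arrangement of doubly stochastic steps of Meintrup [9], which has precursors in [4, 8]. The new ingredient is a bound on how much the steps overlap. It lets us count their intermediate vertices as progress, and so remove the logarithmic factors.

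## 2 Preliminaries

**Definition 1 (Temporal graph).** A temporal graph is a sequence $\mathcal G=(G_1,\dots,G_L)$ of connected undirected graphs on a common vertex set $V$. Their union is the *underlying graph*. We call $\mathcal G$ *subcubic* if the underlying graph has maximum degree at most 3. A *window* is a set of consecutive time steps.

**Definition 2 (Journey).** In a journey, an agent starts at a vertex, and at each time step $t$ it either waits or traverses one edge of $G_t$. The *length* of a journey $J$ is its number of traversals, which may be zero. The set of vertices that it visits is $V(J)$. The journey is an *exploration* if $V(J)=V$. It is *simple* if it never returns to a vertex that it has left.

Replacing closed parts of a journey by waiting makes it simple. This keeps its two ends and adds no vertex.

**Lemma 3 (Reachability [10]).** *For all $u,v\in V$, every window of $n-1$ time steps contains a journey from $u$ to $v$.*

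Our constructions are easier to describe with weights.

**Definition 4 (Network).** A network is a temporal graph whose snapshots are trees and whose edges have fixed nonnegative weights, such that every edge of positive weight belongs to all the snapshots.

- The edges of positive weight are *rods*, and the others are *switches*.
- The *weight* of the network is the total weight of its rods.
- The *cost* of a journey is the total weight that it traverses, counted with multiplicity.
- A journey *touches* a rod if it visits at least one end of that rod.

**Lemma 5.** *Let $n\ge8$, and let $\mathcal N$ be a network of weight 1 with at most $n^{1/3}$ vertices. There is a subcubic temporal graph $\mathcal G$ with $n$ vertices and the same lifetime, whose snapshots are trees, with the following property. For every journey $J$ of length $\ell$ in $\mathcal G$, there is a journey $J'$ of cost at most $2\ell/n$ in $\mathcal N$ such that:*

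1. *$|V(J)|\le\omega n+2n^{2/3}$, where $\omega$ is the total weight of the rods touched by $J'$;*
2. *if $J$ is an exploration, then so is $J'$.*

*Proof.* See Appendix A.1. ∎

## 3 Lower bounds for the STEXP with a polynomial lifetime

All the bounds of this section hold for every starting vertex. We explain each lemma here and prove it in the appendix.

### 3.1 The case of a partial exploration

Suppose that targets are placed along a path and are shuffled between phases. If the agent covers a fraction $f_j$ of the path in phase $j$, one expects a fraction $\prod_j(1-f_j)$ of the targets to be missed. This is true even for an agent who knows the shuffles, provided that it covers few intervals in total.

The first lemma states this in a form that can be iterated. If each phase obeys a law of diminishing returns, then the whole sequence of phases obeys almost the same law.

**Lemma 6.** *Let $k\ge2$ and $1\le\tau\le k$ be integers. Let $\kappa\ge4$, $X>0$, $0<\eta\le1$ and $0<\xi\le\eta e^{-\kappa X}/8$. There are $\tau$ linear orders of a $k$-element set with the following property.*

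*Choose at most $\xi^2k/(8\ln k)$ intervals in total, each in one of the orders. Let $f_j$ be the fraction of the set covered by the intervals chosen in order $j$. Suppose that there are $x_1,\dots,x_\tau\ge0$, with sum $x\le X$, such that for all $j$,*
$$f_j\le2x_j+\frac{\xi}{2\tau}\qquad\text{and}\qquad f_j\le1-e^{-\kappa x_j}+\xi. \tag{1}$$
*Then all the intervals together cover at most a fraction $1-e^{-(\kappa+\eta)x}+\xi$ of the set.*

*Proof.* See Appendix A.2. ∎

We apply this lemma $g$ times to a path. At each stage, every target is replaced by a row of smaller targets, which are shuffled more slowly. A short fixed rod at each end of the row makes it expensive to cover many intervals. Each stage multiplies the number of targets by $g^7$, but it multiplies the lifetime by the current number of targets. So the lifetime grows much faster than the size.

**Lemma 7.** *For every sufficiently large integer $g$, there is a network $\mathcal L$ of weight 3 and lifetime at least $g^{3g^2}$ with the following properties.*

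1. *It has $k=g^{7(g+1)}$ distinguished rods, called targets, and at most $3k$ vertices.*
2. *For every real $H\in[2,g]$, a journey of cost at most $\frac15\ln H$ touches at most a fraction $1-\frac1{2H}$ of the targets.*

*Proof.* See Appendix A.3. ∎

Lemma 7 only says that the last few targets are expensive. To make almost everything expensive, we attach a copy of $\mathcal L$ to every target and repeat this for $h$ levels. In each copy, the agent must either pay a factor of order $\ln H$ or abandon a fraction $1/(2H)$ of what lies below. When $h$ is much larger than $H$, these small losses add up to almost the whole network.

**Lemma 8.** *Let $g$ and $k$ be as in Lemma 7, let $2\le H\le g$, and let $h\ge5H$ be an integer. There is a network $\mathcal T$ of weight 1 and lifetime at least $g^{3g^2}$, with at most $4k^h$ vertices and with $k^h$ distinguished rods called tips, that has the following property. For every journey of cost $x$, both the total weight of the touched rods and the fraction of touched tips are at most*
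$$\frac{60x}{\ln H}+2e^{-h/(5H)}.$$

*Proof.* See Appendix A.4. ∎

We can now prove the main theorem.

**Theorem 9.** *Fix $c\ge2$, let $n$ be sufficiently large, and put $\psi=\sqrt{\ln n/(c\ln\ln n)}$. For every $H$ with $2\le H\le(\ln n)^{1/4}$, there is a subcubic temporal graph with $n$ vertices and lifetime at least $n^c$, whose snapshots are trees, in which every journey of length $\ell$ visits at most*
$$\frac{120\,\ell}{\ln H}+3n\,e^{-\psi/(60H)}$$
*vertices.*

*Proof.* Apply Lemma 8 with $g=\lceil c\psi\rceil$ and $h=\lceil\psi/12\rceil$. For large $n$, we have $H\le g$ and $h\ge5H$. Since $\ln g=(\frac12+o(1))\ln\ln n$ and $c\psi^2\ln\ln n=\ln n$,
$$3g^2\ln g=\left(\tfrac32+o(1)\right)c\ln n
\qquad\text{and}\qquad
h\ln k=\left(\tfrac7{24}+o(1)\right)\ln n.$$
So $\mathcal T$ has lifetime at least $n^c$ and at most $n^{1/3}$ vertices.

In the temporal graph given by Lemma 5, a journey of length $\ell$ visits at most
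$$n\left(\frac{60}{\ln H}\cdot\frac{2\ell}n+2e^{-\psi/(60H)}\right)+2n^{2/3}$$
vertices. For large $n$, the last term is at most $ne^{-\psi/(60H)}$. ∎

**Corollary 10.** *Fix $c\ge2$ and $C\ge1$. For all large $n$, each of the following statements holds in some subcubic temporal graph with $n$ vertices and lifetime at least $n^c$.*

1. *Every journey of length $\ell$ visits at most $480\,\ell/\ln\ln n+o(n)$ vertices. In particular, visiting any fixed positive fraction of the vertices takes $\Omega(n\log\log n)$ traversals.*
2. *Every journey that visits $N$ vertices with at most $CN$ traversals satisfies $N\le n\exp(-\Omega(\sqrt{\log n/\log\log n}))$. The implied constant depends on $c$ and $C$.*

*Proof.* For the first statement, take $H=(\ln n)^{1/4}$. For the second, take $H=e^{240C}$, which gives $N\le N/2+3ne^{-\psi/(60H)}$. ∎

### 3.2 The case of a complete exploration

We now use Lemma 6 a second time, with copies of $\mathcal T$ in place of rows of targets. The agent then has to cover a constant fraction of the tips about $\log n$ times.

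**Theorem 11.** *Fix $c\ge2$. For all large $n$, there is a subcubic temporal graph with $n$ vertices and lifetime at least $n^c$, whose snapshots are trees, in which every exploration has length $\Omega(n\log n\log\log n/c^2)$.*

*Proof.* Let $q=\lceil8c\rceil+3$. Take the network $\mathcal T$ of Lemma 8 with
$$g=\left\lceil\sqrt{q\ln n/\ln\ln n}\right\rceil,\qquad H=(\ln n)^{1/4},\qquad h=\lceil H^{3/2}\rceil.$$
As in the proof of Theorem 9, its lifetime is at least $n^q$. Its number of tips is $M=k^h$. We have $\ln M=O((\ln n)^{7/8}\sqrt{\ln\ln n})$, so $M=n^{o(1)}$.

**Branches.** A *branch* is a copy of $\mathcal T$ together with a new vertex, its *top*, which is joined to one vertex of $\mathcal T$ by a rod of weight 1. Put $\Lambda=(\ln H)/61$.

A journey in a branch that visits the top and touches a tip has cost at least 1. Also, $2e^{-h/(5H)}\le1/\ln H$ for large $n$. Lemma 8 therefore gives the following.

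> (∗) A journey of cost $x$ in a branch that visits the top touches at most a fraction $x/\Lambda$ of the tips.

**Construction.** Let $B=\lfloor n^{1/(4q+4)}\rfloor$ and $m_a=B(MB)^a$. We define networks $\mathcal N_0,\dots,\mathcal N_q$, where $\mathcal N_a$ has $m_a$ distinguished vertices called *terminals*.

The network $\mathcal N_0$ has lifetime 1 and is a path of $B$ terminals joined by switches. The lifetime of $\mathcal N_{a+1}$ consists of $\tau=m_a/B$ *phases*, and each phase replays $\mathcal N_a$ with two additions.

- Each terminal of $\mathcal N_a$ becomes the top of a branch whose weights are divided by $\Lambda m_a$. The same branches are used in all phases, and their sequences of snapshots restart in each phase.
- There are $m_{a+1}$ new vertices, which are the terminals of $\mathcal N_{a+1}$. Take $\tau$ orders of them from Lemma 6. In phase $j$, cut order $j$ into blocks of $B$ consecutive terminals, one block for each tip of the new branches. Join each terminal by a switch to one end of its tip.

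The other parameters in Lemma 6 are
$$\kappa=4+\frac aq,\qquad\eta=\frac1q,\qquad X=\frac{\ln B}{20},\qquad\xi=\frac{B^{-1/4}}{8q}.$$

The network $\mathcal N_q$ has $n^{1/4+o(1)}$ vertices and weight $2q/\Lambda$. All the lifetimes involved are at most $n^q$, so the branches have enough snapshots. The lifetime of $\mathcal N_q$ is at least $B^{q(q-1)/2}$. This is at least $n^c$ for large $n$, because $q(q-1)/(q+1)>8c$.

**Analysis.** We prove by induction that a journey of cost $x\le X$ in $\mathcal N_a$ visits at most a fraction
$$1-e^{-(4+a/q)x}+\xi$$
of the terminals. For $a=0$, the fraction is at most $2/B\le\xi$.

Consider a journey of cost $x\le X$ in $\mathcal N_{a+1}$, and let $x_j$ be its cost in phase $j$. During this phase, regard an agent standing on a new terminal as standing on the tip end to which that terminal is joined. Let $f_j$ be the fraction of the tips of the new branches that are touched in the phase. Choose the blocks of these tips as intervals in order $j$. The chosen intervals contain all the visited terminals.

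If the agent visits no vertex of $\mathcal N_a$ in phase $j$, then it stays in one branch, and $f_j\le1/m_a$. Otherwise it visits the top of every branch that it visits, and summing (∗) over the branches gives $f_j\le x_j$. In both cases,
$$f_j\le x_j+\frac1{m_a}\le x_j+\frac\xi{2\tau}.$$

Next, contract each new branch onto its top. This turns phase $j$ into a journey of cost at most $x_j$ in $\mathcal N_a$, which visits the tops of all the visited branches. The induction hypothesis gives the second inequality of (1).

Finally, the number of chosen intervals is
$$\sum_jf_jm_aM\le\frac{(X+1)\,m_{a+1}}B\le\frac{\xi^2m_{a+1}}{8\ln m_{a+1}}$$
for large $n$. Lemma 6 completes the induction.

Since $\xi<e^{-5X}$, every exploration of $\mathcal N_q$ has cost greater than $X$. Rescale $\mathcal N_q$ to weight 1 and apply Lemma 5. In the resulting temporal graph, every exploration has length at least
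$$\frac{nX\Lambda}{4q}=\Omega\!\left(\frac{n\log n\log\log n}{c^2}\right).\qquad∎$$

## 4 An upper bound for partial exploration

Corollary 10 shows that a constant cost per vertex cannot be guaranteed for $n/\operatorname{polylog}n$ vertices. We now show that it can be guaranteed for $n^{1-\varepsilon}$ vertices. In this section, $\mathcal G$ is any temporal graph with $n\ge2$ vertices.

The first lemma finds many cheap round trips from each vertex. Its proof combines the decreasing labels of [1, Lemma 7] (see also [7]) with the forward and backward sets of [2]. For a function $y:V\to[0,1]$, let $\bar y$ be its average. The *price* of a journey $J$ is $\sum_{v\in V(J)}y(v)$.

**Lemma 12.** *Fix $y:V\to[0,1]$, an integer $2\le k\le n$, and a window of $16n$ time steps. There are numbers $R_u\ge1$, for $u\in V$, with average at most $5+12k\bar y$, such that at least half of the steps of the window are good for each $u$.*

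*Here a step $t$ is good for $u$ if there is a set $D_t(u)$ of $k$ vertices with the following property. For each $z\in D_t(u)$, the window contains a journey from $u$ to $z$ before step $t$ and a journey from $z$ to $u$ after step $t$, both of price at most $3R_u$.*

*Proof.* See Appendix A.5. ∎

Since the prices are arbitrary, the minimax theorem yields a random journey whose vertices are well spread out. Vertices of high degree may be unavoidable, so the statement only controls a marked part of the journey.

**Lemma 13.** *Let $2\le k\le n$. In every window of $16n$ time steps, there is a random simple journey $J$, with a random set $S\subseteq V(J)$ of marked vertices, such that:*

1. *the matrix $P(u,v)=n\Pr[J\text{ goes from }u\text{ to }v]$ is doubly stochastic, and $P(u,v)\le\frac34\mathbf 1_{u=v}+\frac2k$;*
2. *$\Pr[z\in S]\le36k/n$ for every vertex $z$;*
3. *$\mathbb E|S|\ge\mathbb E|V(J)|/17$.*

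*Proof.* See Appendix A.6. ∎

We do not know how long these journeys are. Long ones are useful because they collect many vertices. Short ones are useful because they move the agent cheaply to a fresh place. We choose a value of $k$ that separates these two uses.

**Theorem 14.** *There is an absolute constant $\gamma>0$ with the following property. Let $\mathcal G$ have lifetime $L\ge17n^2$, let $s\in V$, and let $0<\varepsilon\le1$. Then some journey starting at $s$ visits $N\ge\gamma n^{1-\varepsilon}$ vertices and has length at most $N/(\gamma\varepsilon^2)$.*

*Proof.* Let $m=\lfloor\log_2n\rfloor$. Reserve the first $n$ time steps. After them, take $2^m$ consecutive windows of $16n$ steps, numbered $w=1,\dots,2^m$.

For $1\le i\le m$, let $J_{w,i}$ be the random journey given by Lemma 13 in window $w$ with $k=2^i$. Let $r_i\ge1$ be the average of $\mathbb E|V(J_{w,i})|$ over all $w$. Choose $a\in\{1,\dots,m\}$ maximizing $r_a/2^{(1-\varepsilon)a}$, and put $Y=2^{m-a}r_a$. Comparing $a$ with 1 gives
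$$Y\ge2^{m-a}\,2^{(1-\varepsilon)(a-1)}\ge n^{1-\varepsilon}/4.$$

**The random journey.** Choose $\sigma$ uniformly in $\{1,\dots,2^m\}$. The *rank* of window $w$ is the largest $j\le m$ such that $2^j$ divides $w+\sigma$. The agent starts the first window at an independent uniformly random vertex, and acts according to the rank.

- In a window of rank less than $a-1$, it waits.
- In a window of rank $a-1$, called a *collecting* window, it follows $J_{w,a}$.
- In a window of rank $a+d$ with $d\ge0$, called a *mixing* window, it follows $J_{w,i(d)}$, where
$$i(d)=\min\Big\{m,\ a+\big\lceil\log_2(1/\varepsilon)+(1+\varepsilon/2)d\big\rceil\Big\}.$$

Each journey is sampled afresh with its marks, conditioned on starting at the current position. By Lemma 13(1), given $\sigma$, the position is uniform at the start of every window. So each journey has its unconditioned distribution.

Let $\ell$ be the total length, and let $N_0$ be the number of distinct vertices marked in collecting windows.

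**The length.** By the choice of $a$,
$$r_{i(d)}\le r_a\,2^{(1-\varepsilon)(i(d)-a)}\le\frac2\varepsilon\,r_a\,2^{(1-\varepsilon/2)d}.$$
A given window is collecting with probability $2^{-a}$, and it has rank $a+d$ with probability at most $2^{-a-d}$. Hence
$$\mathbb E\,\ell\le Y\Big(1+\frac2\varepsilon\sum_{d\ge0}2^{-\varepsilon d/2}\Big)=O(Y/\varepsilon^2). \tag{2}$$

**The number of vertices.** By Lemma 13(3), the expected number of marks made in collecting windows, counted with repetitions, is at least $Y/17$. We now bound the repetitions.

Fix $\sigma$, a vertex $z$, and two collecting windows $w$ and $w'=w+2^a\Delta$, where $1\le\Delta<2^{m-a}$. Exactly $\Delta$ mixing windows lie between them. List their parameters $k$ in nonincreasing order as $k_1\ge\dots\ge k_\Delta$.

Let $1\le j\le\Delta$. Among $\Delta$ consecutive integers, at least $j$ are divisible by the largest power of two not exceeding $\Delta/j$. So at least $j$ of these mixing windows have $2^d>\Delta/(2j)$, which gives
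$$\frac{2^a}{k_j}\le2^{a-m}+4j^2\varepsilon\,\Delta^{-1-\varepsilon/2}. \tag{3}$$

Let $\phi(u)$ be the probability that $z$ is marked in window $w'$, given that the agent starts this window at $u$. Then $\|\phi\|_\infty\le1$, and $\|\phi\|_1\le36\cdot2^a$ by Lemma 13(2). Let $\Pi$ be the product, in chronological order, of the matrices of the $\Delta$ mixing windows. Given any history up to the end of window $w$, the probability that $z$ is marked in $w'$ is at most $\|\Pi\phi\|_\infty$.

Write the matrix of the $j$-th window in our list as $A_j+Q_j$. Here $A_j$ is diagonal with entries in $[0,3/4]$, and $Q_j$ has entries in $[0,2/k_j]$. Expand $\Pi$ into $\Delta+1$ terms as follows. In term $j\le\Delta$, the factors numbered $1,\dots,j-1$ in the list are replaced by their diagonal parts, factor $j$ is replaced by $Q_j$, and the other factors are unchanged. In the last term, all the factors are replaced by their diagonal parts.

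A doubly stochastic matrix increases neither $\|\cdot\|_1$ nor $\|\cdot\|_\infty$. Each $A_j$ multiplies both norms by at most $3/4$. Moreover, $\|Q_j\phi'\|_\infty\le(2/k_j)\|\phi'\|_1$ for every vector $\phi'$. With (3), we obtain
$$\|\Pi\phi\|_\infty\le\left(\tfrac34\right)^\Delta+\sum_{j=1}^\Delta\left(\tfrac34\right)^{j-1}\frac{72\cdot2^a}{k_j}
=O\!\left(\left(\tfrac34\right)^\Delta+2^{a-m}+\varepsilon\Delta^{-1-\varepsilon/2}\right).$$

The sum of this bound over $1\le\Delta<2^{m-a}$ is at most an absolute constant $K$. Condition on the first collecting window that marks $z$. It follows that the expected number of collecting windows that mark $z$ is at most $K+1$ times the probability that one of them does. Summing over $z$ and averaging over $\sigma$,
$$\mathbb E\,N_0\ge\frac Y{17(K+1)}. \tag{4}$$

**Choosing an outcome.** By (2) and (4), there is an absolute constant $\alpha>0$ such that $\mathbb E[N_0-\alpha\varepsilon^2\ell]\ge\alpha Y$. So some outcome satisfies both $N_0\ge\alpha Y$ and $\ell\le N_0/(\alpha\varepsilon^2)$.

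By Lemma 3, the reserved time steps contain a simple journey from $s$ to the first vertex of this outcome. Let $N\ge N_0$ be the number of vertices visited by the concatenation of the two journeys. The first journey is simple, so its length is less than $N$. Thus $N\ge\alpha n^{1-\varepsilon}/4$, and the total length is at most $N+N/(\alpha\varepsilon^2)$. ∎

Taking $\varepsilon=1/\log_2n$ gives a journey that visits at least $\gamma n/2$ vertices with $O(n\log^2n)$ traversals.

## 5 Conclusion

We have shown that connected snapshots and a polynomial lifetime do not guarantee a journey of linear length through a constant fraction of the vertices, even when the underlying graph has maximum degree 3. A constant fraction can require $\Omega(n\log\log n)$ traversals, and a complete exploration can require $\Omega(n\log n\log\log n)$. On the other hand, for every fixed $\varepsilon>0$, a quadratic lifetime allows $\Omega(n^{1-\varepsilon})$ vertices to be visited at a constant cost each.

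The bounds of Table 1 do not match. We conjecture that the constructions of Section 3 are optimal for the number of traversals: with a lifetime of $n^c$ for a fixed $c>2$, the worst case is $\Theta(n\log\log n)$ for half of the vertices and $\Theta(n\log n\log\log n)$ for all of them. It also remains open whether a single constant $C$ always allows $n^{1-o(1)}$ vertices to be visited, within a polynomial lifetime, with $C$ traversals per vertex.

## References

1. S. Balev, É. Sanlaville and A. Toullalan. The Shortest Temporal Exploration Problem. arXiv:2504.06652, 2025. Brief announcement in SAND 2025, LIPIcs 330, article 18.
2. P. Bastide, C. Groenland, L. Michel, C. Rambaud and P. Smolarova. Improved exploration of temporal graphs. arXiv:2511.22604.
3. D. Carnevale. Hiding a vertex from the temporal explorer: a lower bound for degree-bounded temporal graphs. arXiv:2610.06228, 2026.
4. K. Dogeas, T. Erlebach, F. Kammer, J. Meintrup and W. K. Moses Jr. Exploiting automorphisms of temporal graphs for fast exploration and rendezvous. ICALP 2024, LIPIcs 297, article 55.
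5. T. Erlebach, M. Hoffmann and F. Kammer. On temporal graph exploration. *Journal of Computer and System Sciences*, 119:1–18, 2021.
6. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
7. D. Ilcinkas, N. Morawietz and A. Toullalan. On sufficient conditions for short journeys in temporal graphs. SAND 2026, LIPIcs 373, article 16.
8. F. Kammer, S. Kiefer and J. Meintrup. Temporal exploration and rendezvous via Weisfeiler–Leman colorings. arXiv:2610.30123, 2026.
9. J. Meintrup. Nearly tight bounds for temporal exploration. arXiv:2612.34952, 2026.
10. O. Michail and P. G. Spirakis. Traveling salesman problems in temporal graphs. *Theoretical Computer Science*, 634:1–23, 2016.

## A Proof of lemmas

### A.1 Lemma 5

Replace each vertex of $\mathcal N$ that has degree $d$ in the underlying graph by a permanent path of $d$ copies. Give each copy one of the $d$ incident edges. This creates $n_0\le n^{2/3}\le n/2$ vertices.

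Subdivide each rod of weight $w$ with $\lfloor(n-n_0)w\rfloor$ new vertices. Fewer than $n_0$ vertices are still missing, and we insert them into one of the rods. The result $\mathcal G$ has $n$ vertices, it is subcubic, and its snapshots are trees. A rod of weight $w$ has become a permanent path with at least $nw/2$ edges.

Given $J$, let $J'$ stand at each time on the vertex of $\mathcal N$ whose copy was most recently visited by $J$. Before $J$ visits any copy, $J'$ waits on the vertex whose copy will be visited first. If $J$ never visits a copy, then it stays inside one rod, and $J'$ waits at an end of that rod.

The journey $J'$ moves only when $J$ traverses a switch or completes the crossing of a subdivided rod. Since rods are permanent, $J'$ is a valid journey, and its cost is at most $2\ell/n$.

Every subdivision vertex visited by $J$ lies on a rod touched by $J'$. Hence $|V(J)|\le\omega n+2n_0$. If $J$ visits all the copies, then $J'$ is an exploration. ∎

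### A.2 Lemma 6

Choose the $\tau$ orders independently and uniformly at random. Fix a family of intervals of *positions*. This determines the numbers $f_j$. Put $\pi=\prod_j(1-f_j)$. Let $Z_j$ be the number of elements covered in none of the first $j$ orders, with $Z_0=k$.

Given the first $j-1$ orders, the positions in order $j$ of the $Z_{j-1}$ remaining elements form a sample without replacement. A continuous convex function of a sample sum has no larger expectation without replacement than with replacement [6, Theorem 4]. So, for $0<\theta\le1$,
$$\mathbb E\big[\theta^{Z_j}\mid Z_{j-1}\big]\le\big(1-(1-f_j)(1-\theta)\big)^{Z_{j-1}}.$$
Iterating gives $\mathbb E\,\theta^{Z_\tau}\le(1-\pi(1-\theta))^k$. The right-hand side is the generating function of a binomial variable with parameters $k$ and $\pi$. The Chernoff–Hoeffding bound for the lower tail uses only this function, so
$$\Pr[Z_\tau<(\pi-\xi/2)k]\le e^{-\xi^2k/2}.$$

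There are at most $k^3$ choices for an interval in one of the orders, including the empty interval. So there are at most $e^{3\xi^2k/8}$ families of the allowed size. By the union bound, we can fix the orders so that every such family leaves at least a fraction $\pi-\xi/2$ of the set uncovered.

It remains to bound $\pi$ under (1). We use $1-z\ge e^{-2z}$ for $0\le z\le1/2$. If $x_j\le1/4$, the first inequality of (1) gives
$$1-f_j\ge e^{-4x_j}-\frac\xi{2\tau}.$$
If $x_j>1/4$, the second gives
$$1-f_j\ge e^{-\kappa x_j}(1-\xi e^{\kappa X})\ge e^{-\kappa x_j}(1-\eta/8)\ge e^{-\kappa x_j-\eta/4}\ge e^{-(\kappa+\eta)x_j}.$$
In both cases, $1-f_j\ge e^{-(\kappa+\eta)x_j}-\xi/(2\tau)$.

In a product of numbers in $[0,1]$, lowering one factor by $\beta$ lowers the product by at most $\beta$. Hence $\pi\ge e^{-(\kappa+\eta)x}-\xi/2$. The uncovered fraction is therefore at least $e^{-(\kappa+\eta)x}-\xi$. ∎

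### A.3 Lemma 7

Put
$$b=g^7,\qquad k_a=b^{a+1},\qquad X=\tfrac15\ln g,\qquad\xi=\frac1{8g^2}.$$
We construct networks $\mathcal L_0,\dots,\mathcal L_g$ whose snapshots are paths. The network $\mathcal L_a$ has $k_a$ vertex-disjoint targets of weight $1/k_a$, and it satisfies the following.

> $(I_a)$ A journey of cost $x\le X$ touches at most a fraction $1-e^{-(4+a/g)x}+\xi$ of the targets.

The network $\mathcal L_0$ has lifetime 1 and consists of $b$ targets joined in series by switches. A journey touches at most two of them, and $2/b\le\xi$. So $(I_0)$ holds.

**Construction of $\mathcal L_{a+1}$.** Create $k_{a+1}$ new targets. Take $\tau=k_a$ orders of them from Lemma 6, with $\kappa=4+a/g$ and $\eta=1/g$. The condition on $\xi$ holds because $\kappa\le5$.

The lifetime consists of $\tau$ phases. Each phase replays $\mathcal L_a$, except that every old target $uv$ is replaced by a *row*. The row has two permanent rods $uu'$ and $v'v$, called *buffers*, each of weight $1/(gk_a)$. Between $u'$ and $v'$, it has $b$ new targets joined in series by switches. In phase $j$, we cut order $j$ into $k_a$ blocks of $b$ consecutive targets and place one block, in order, in each row. Thus the new targets change places while remaining permanent edges.

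**Proof of $(I_{a+1})$.** Consider a journey of cost $x\le X$. Let $x_j$ be its cost in phase $j$. Let $f_j$ be the fraction of new targets touched in this phase, counting the position at the start of the phase.

Cut phase $j$ of the journey at each traversal of a new buffer. This gives at most $1+gk_ax_j$ pieces. Each piece either touches no new target or stays between the two buffers of one row. So the new targets touched by a piece form an interval of order $j$, and the piece traverses all but at most two of them. Consequently,
$$f_j\le x_j+\frac{2(1+gk_ax_j)}{k_{a+1}}\le2x_j+\frac\xi{2\tau},$$
where we used $b\ge2g$ and $b\ge4/\xi$.

The total number of intervals is at most $k_a(1+gX)=O(k_a\,g\ln g)$. The number allowed by Lemma 6 is
$$\frac{\xi^2k_{a+1}}{8\ln k_{a+1}}=\Omega\!\left(\frac{k_a\,g^2}{\ln g}\right),$$
which is larger when $g$ is large.

For the second inequality of (1), we map phase $j$ to a journey in $\mathcal L_a$. The image stands on the vertex of $\mathcal L_a$ most recently visited in the phase. Before the first such visit, it waits on the vertex that will be visited first. If there is no such visit, it waits at an end of the row that contains the agent.

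The image traverses an old target only when the agent completes the crossing of its row, and such a crossing costs at least $b/k_{a+1}=1/k_a$. Its other moves are moves of the agent. So the image has cost at most $x_j$. Every touched new target lies in the row of an old target touched by the image, and all the rows have the same size. By $(I_a)$,
$$f_j\le1-e^{-\kappa x_j}+\xi.$$
Lemma 6 now gives $(I_{a+1})$.

**Parameters.** Let $\mathcal L=\mathcal L_g$ and $k=k_g$. The targets have total weight 1, and each of the $g$ stages adds buffers of total weight $2/g$. So the weight is 3. The number of vertices is $2k_g+4\sum_{a<g}k_a\le3k$. The lifetime is
$$\prod_{a<g}k_a=b^{g(g+1)/2}\ge g^{3g^2}.$$

Finally, let $2\le H\le g$. By $(I_g)$, a journey of cost at most $\frac15\ln H$ misses at least a fraction $1/H-\xi\ge1/(2H)$ of the targets. ∎

### A.4 Lemma 8

Put
$$\delta=\frac1{2H},\qquad w_i=\Big(1+\frac\delta2\Big)^i,\qquad W=3\sum_{i<h}w_i=\frac{6(w_h-1)}\delta.$$

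**Construction.** The network has levels $0,\dots,h-1$, and level $i$ consists of $k^i$ copies of $\mathcal L$. All the copies run simultaneously. For $i<h-1$, each target of level $i$ has its own copy in level $i+1$. A permanent switch joins one end of the target to a fixed vertex of this copy.

The weights in level $i$ are multiplied by $w_i/(Wk^i)$, so the total weight is 1. The tips are the targets of level $h-1$. The snapshots are trees, and there are at most $3k\sum_{i<h}k^i\le4k^h$ vertices.

**Analysis.** Fix a journey of cost $x$. The switches between copies are bridges of the underlying graph. So the traversals made inside a visited copy form a journey of $\mathcal L$. Call the copy *expensive* if the cost of this journey, before rescaling, exceeds $\frac15\ln H$.

For $i<h$, let $p_i$ and $s_i$ be the fractions of the copies of level $i$ that are visited and expensive, respectively. Let $p_h$ be the fraction of touched tips. Adding the costs of the expensive copies gives
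$$x\ge\frac{\ln H}{5W}\sum_{i<h}w_is_i. \tag{5}$$

Let $i_0$ be the smallest visited level. Only one copy of this level is visited, so $w_{i_0}p_{i_0}=w_{i_0}k^{-i_0}\le1$. For every visited copy of a later level, the target to which it is attached is touched. By Lemma 7, for $i_0\le i<h$,
$$p_{i+1}\le s_i+(1-\delta)(p_i-s_i)=(1-\delta)p_i+\delta s_i.$$
Multiplying by $w_{i+1}$ gives
$$w_{i+1}p_{i+1}\le\Big(1-\frac\delta2\Big)w_ip_i+2\delta w_is_i.$$
Summing over $i_0\le i<h$ and using (5), we obtain
$$w_hp_h+\frac\delta2\sum_{i<h}w_ip_i\ \le\ 1+\frac{10\delta Wx}{\ln H}\ =\ 1+\frac{60(w_h-1)x}{\ln H}. \tag{6}$$

Every touched rod lies in a visited copy. So the touched weight is at most
$$\frac3W\sum_{i<h}w_ip_i=\frac1{w_h-1}\cdot\frac\delta2\sum_{i<h}w_ip_i.$$
By (6), both this quantity and $p_h$ are at most $60x/\ln H+1/(w_h-1)$.

Finally, $w_h=(1+\frac1{4H})^h\ge e^{h/(5H)}\ge e$. Hence $1/(w_h-1)\le2/w_h\le2e^{-h/(5H)}$. ∎

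### A.5 Lemma 12

Number the steps of the window from 1 to $16n$. For a tree $T$, write $y(T)$ for the sum of $y$ over its vertices.

**One snapshot.** Take a rooted spanning tree of $G_t$. Its edges can be partitioned into subtrees that each have between $k-1$ and $3(k-1)$ edges. Indeed, while more than $3(k-1)$ edges remain, take a deepest vertex with at least $k-1$ edges below it. Each of its children, together with the edge to that child, accounts for at most $k-1$ edges. So some set of children accounts for between $k-1$ and $2(k-1)$ edges, and we cut these edges off.

Assign each vertex $u$ to a subtree $T_t(u)$ that contains it. Each subtree has between $k$ and $3k$ vertices. Each vertex is a non-root vertex of at most one subtree, and the root of a subtree contributes at most 1 to its sum. Therefore
$$\sum_{u\in V}y(T_t(u))\le n+3kn\bar y.$$

Define
$$R_u=1+4\cdot\frac1{16n}\sum_{t=1}^{16n}y(T_t(u)).$$
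The average of the $R_u$ is at most $5+12k\bar y$. Fix $u$, and call a step $t$ *light* if $y(T_t(u))\le R_u$. By Markov's inequality, at least $12n$ steps are light.

**From paths to journeys.** Consider the journeys from $u$ to $z$ that use only steps $1,\dots,t$. Let $\lambda_t(z)$ be the least sum of $y$ over the vertices entered by such a journey, counted with multiplicity. Replace this value by $2R_u$ if it is larger, or if there is no such journey. These labels do not increase with $t$, and $\lambda_t(u)=0$.

Suppose that $t$ is light and that $\lambda_{t-1}(z)=2R_u$ for some $z\in T_t(u)$. Let $u=z_0,\dots,z_p=z$ be the path in $T_t(u)$. For each $i\ge1$, we have $\lambda_t(z_i)\le\lambda_{t-1}(z_{i-1})+y(z_i)$. Hence
$$\sum_{i=1}^p\big(\lambda_{t-1}(z_i)-\lambda_t(z_i)\big)\ge\lambda_{t-1}(z)-\lambda_{t-1}(u)-\sum_{i=1}^py(z_i)\ge R_u.$$
The sum of all the labels is initially at most $2nR_u$ and is never negative. So this situation occurs for at most $2n$ light steps.

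For every other light step $t$, each $z\in T_t(u)$ can be reached from $u$ before step $t$, at a price of at most $2R_u+y(u)\le3R_u$. Reversing time gives the same conclusion for journeys from $z$ to $u$ after step $t$, again with at most $2n$ exceptions.

At least $8n$ steps remain. For each of them, let $D_t(u)$ consist of any $k$ vertices of $T_t(u)$. ∎

### A.6 Lemma 13

We first fix $y:V\to[0,1]$ and construct a random simple journey that satisfies item 1 and has expected price at most $16+36k\bar y$.

Apply Lemma 12 and fix a step $t$. For each vertex $z$, let $U_z$ be the set of vertices $u$ such that $t$ is good for $u$ and $z\in D_t(u)$. We assign masses to the journeys of Lemma 12 and to their concatenations.

- If $|U_z|\ge k$, then for each ordered pair $(u,v)\in U_z^2$, give mass $1/(2k|U_z|)$ to the journey from $u$ to $v$ through $z$.
- If $|U_z|<k$, then for each $u\in U_z$, give mass $1/(2k)$ to the journey from $u$ to $z$, and the same mass to the journey from $z$ to $u$.

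Let $Q_t(u,v)$ be the total mass of the journeys from $u$ to $v$. This matrix is symmetric. In each entry, the first rule contributes at most $k\cdot1/(2k^2)$, and the second contributes at most $2\cdot1/(2k)$. So all the entries are at most $2/k$.

If $t$ is good for $u$, then the $k$ vertices of $D_t(u)$ contribute exactly $1/2$ to the sum of row $u$. The only other contribution to this row comes from the return journeys of the second rule with $z=u$, and it is less than $1/2$. So every row sum is at most 1, and the sum of row $u$ is at least $1/2$ when $t$ is good for $u$. Complete each row sum to 1 by giving the remaining mass to the journey that waits at $u$.

Average these masses over $t$ and divide by $n$. This gives a probability distribution on journeys whose matrix $P$ is doubly stochastic. At least half of the steps are good for $u$, so the added waiting contributes at most $3/4$ to $P(u,u)$. Thus item 1 holds.

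Under either rule, the journeys associated with $z$ have a total of mass times price at most $\sum_{u\in U_z}3R_u/k$. Each $u$ belongs to at most $k$ sets $U_z$, and a waiting journey has price at most 1. So the expected price is at most
$$1+\frac3n\sum_uR_u\le16+36k\bar y.$$
Making the journeys simple preserves this bound and item 1.

**Removing the dependence on $y$.** The distributions on the simple journeys of the window that satisfy item 1 form a nonempty polytope. For such a distribution, put $p(z)=\Pr[z\in V(J)]$. We have shown that, for every $y\in[0,1]^V$, some distribution in the polytope satisfies
$$\sum_zy(z)\Big(p(z)-\frac{36k}n\Big)\le16.$$
By the minimax theorem, a single distribution satisfies this for all $y$. For that distribution,
$$\sum_z\max\Big\{0,\ p(z)-\frac{36k}n\Big\}\le16.$$

The starting vertex is uniform, so $p(z)\ge1/n$ for every $z$. Mark each $z\in V(J)$ with probability $\min\{1,36k/(np(z))\}$. Then $\Pr[z\in S]=\min\{p(z),36k/n\}$, which gives item 2. Summing over $z$,
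$$\mathbb E|S|\ge\max\{1,\ \mathbb E|V(J)|-16\}\ge\frac{\mathbb E|V(J)|}{17},$$
which is item 3. ∎
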